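# Plateaus of the Conjugate Gradient Algorithm and Stopping Criteria for High-Contrast Finite Element Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze, in exact arithmetic, the plateaus on which stopping criteria for the preconditioned conjugate gradient algorithm fail. Firstly, we consider any positive definite system whose preconditioned spectrum has a wide gap: the gap ratio must exceed the number of eigenvalues below the gap times a logarithmic factor. We prove that the algorithm then carries out a second conjugate gradient iteration on those eigenvalues, one step per plateau. This determines the iterate on each plateau and the path between plateaus. It also locates each plateau in terms of the deflated iteration, up to an additive error independent of the gap ratio. Secondly, we treat Poisson problems on quasi-uniform spectral element meshes, with a Jacobi-type preconditioner and a piecewise constant coefficient without checkerboard contacts. For conducting inclusions of comparable contrast, the second iteration approximates conjugate gradients on the capacitance network. This tells when a residual criterion stops too early, up to a factor independent of the contrast. Finally, we add sums of residual entries to the Hestenes–Stiefel estimate. With a contrast-independent delay, the result is equivalent to the algebraic error, uniformly in the mesh size, the polynomial degree, and the coefficient values on a fixed partition.

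## 1. Introduction

An iterative solver for a finite element system should be stopped once the algebraic error has dropped a little below the discretization error. For the conjugate gradient algorithm (CG), the algebraic error is usually judged from a residual norm or from the change in the iterate over the next $d$ steps [2, 14, 18, 22]. Both quantities can be very small while the error is still large. This happens on *plateaus*, the long stretches of nearly constant error that are typical of highly variable coefficients.

Guo, de Sturler, and Warburton [13] compare a weighted residual norm with an inexpensive indicator of the discretization error. Their criterion works for inclusions with coefficient $10^{-6}$. For inclusions with coefficient $10^{6}$ it stops on a plateau, as do two criteria based on a delay. They recover accuracy by testing subdomains separately, and they leave open when such a switch is needed. They also point to the difficulty of choosing the delay. One detail of their results is the starting point of this paper: the three failing criteria stop at different steps, yet return errors that agree to four digits.

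It is known that floating inclusions produce small eigenvalues, and that deflating them removes the plateaus [1, 12, 25]. Jennings [15] and Axelsson and Lindskog [3] bound from above the number of steps that such eigenvalues cost. Van der Sluis and van der Vorst [24] bound the convergence rate after a Ritz value has converged, and Beckermann and Kuijlaars [4] obtain asymptotic rates from the eigenvalue distribution. Residual peaks are linked to stagnation of the minimal residual in [11]; see [10] for a survey. To our knowledge, these results do not identify the iterate on a plateau, or locate the plateau from both sides for a given right-hand side. The closest analogue we know comes from random matrix theory. There, in a large-degree limit, zeros of orthogonal polynomials move one at a time to a new component of the spectrum [5].

We make two contributions. Firstly, we describe the whole convergence history when the spectrum has a wide gap. On the $j$-th plateau, the error is close to the $j$-th error of CG applied only to the eigenvalues below the gap. Between plateaus, the slow and fast parts of the error trace a semicircle, which explains the oscillation of the residual. The constants are absolute. We assume nothing about the spacing of the eigenvalues on either side of the gap, and the right-hand side enters the hypotheses only through a logarithm.

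Secondly, we apply this description to high-order finite elements, under Assumption 2.1 below. What matters is the *prominence* of the local maxima of the coefficient, not its overall contrast. For inclusions of prominence about $\chi$, the plateau heights are, up to $O(\chi^{-1/2})$ times the initial error, the CG errors of a small network problem. A residual criterion loses accuracy when one of these heights lies in an explicit window. We then construct a two-sided estimator of the algebraic error that needs one sum of residual entries per local maximum, and neither deflation nor a coarse solve.

Section 2 sets up the problem. Section 3 contains the theorems on plateaus, and section 4 the finite element results. Section 5 concludes, and supporting lemmas are proved in the appendices.

We write $C$ and $c$ for large and small positive constants, and $X\asymp Y$ for $cY\le X\le CY$. In section 3 and Appendix A, all constants, including those in $O(\cdot)$, are absolute. In section 4 and Appendix B they may depend on the data listed in Assumption 2.1.

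## 2. Formulation

Let $\Omega$ be a Lipschitz polygon or polyhedron, and consider
$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
Set $a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v$ and $\|v\|_E^2=a(v,v)$. Continuous elements of degree $N$ with nodal basis $\{\phi_n\}$ give a space $\mathcal V_{h,N}$, a Galerkin solution $u_h$, and a system $\mathbf A\mathbf x=\mathbf b$. We identify functions with their nodal vectors.

We run CG from zero, in exact arithmetic, with a symmetric positive definite preconditioner $\mathbf M$. The iterates are $u_h^k$, the algebraic errors are $e_k=u_h-u_h^k$, and the residuals are $\mathbf r_k$. With $|\mathbf r|^2=\mathbf r^T\mathbf M^{-1}\mathbf r$, a *residual criterion* stops at the first step for which
$$|\mathbf r_k|\le t. \tag{2.1}$$
For $\mathbf M=\mathbf D:=\operatorname{diag}\mathbf A$, the norm $|\cdot|$ is equivalent to the weighted norm of [13], with constants independent of $\kappa$. There the threshold is a fraction of an error indicator and varies with $k$. Corollary 3.4 also covers that case.

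### 2.1. The conjugate gradient algorithm

The matrix $\mathbf H=\mathbf M^{-1}\mathbf A$ is self-adjoint in the energy inner product. Let $\lambda_1$ be its smallest eigenvalue, $\Lambda$ an upper bound for its spectrum, and $\mu$ the spectral measure of $e_0$. For a polynomial $p$, put
$$\|p\|^2=\int p^2\,d\mu=\|p(\mathbf H)e_0\|_E^2,\qquad [p]^2=\int\lambda\,p^2\,d\mu .$$
We use the following classical facts [14, 19, 23] for steps up to termination.

We have $e_k=p_k(\mathbf H)e_0$, where $p_k$ minimizes $\|p\|$ subject to $\deg p\le k$ and $p(0)=1$. Thus $|\mathbf r_k|=[p_k]$ and
$$\int\lambda R\,p_k\,d\mu=0\qquad(\deg R<k). \tag{2.2}$$
The minimum of $[p]$ over the same polynomials is
$$\rho_k=\Big(\sum_{i\le k}|\mathbf r_i|^{-2}\Big)^{-1/2}.$$
The zeros $\theta_1<\dots<\theta_k$ of $p_k$ are the *Ritz values*. They are the eigenvalues of the Rayleigh quotient
$$\|\lambda R\|^2/[R]^2\qquad(\deg R<k), \tag{2.3}$$
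with eigenvectors $p_k/(\lambda-\theta_i)$. The Ritz values of consecutive steps interlace, and an open interval of $\mu$-measure zero contains at most one of them. At termination they are the support points of $\mu$.

The Hestenes–Stiefel estimate with delay $d$ is
$$\eta_{\rm alg}=\|u_h^{k+d}-u_h^k\|_E=\big(\|e_k\|_E^2-\|e_{k+d}\|_E^2\big)^{1/2}.$$

### 2.2. Peaks of the coefficient

Let $\kappa$ take the value $\kappa_T>0$ on each cell $T$ of a fixed conforming mesh $\mathcal T_0$. Regard the exterior of $\Omega$ as one more cell, the *ground*, with value $\infty$. Order the cells by value, breaking ties arbitrarily.

A *cluster of level $y$* is a maximal set of cells with values at least $y$ that is connected through common faces. Its *top* is its highest cell. A *peak* is a cell, other than the ground, that is the top of some cluster.

For a peak $i$, let $\kappa_i^+$ be its value. Let $\kappa_i^-<\kappa_i^+$ be the largest level at which its cluster has a different top, and call that top the *parent* of $i$. Let $\mathcal C_i$ be the cluster of $i$ at levels just above $\kappa_i^-$. The *prominence* of $i$ is
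$$\chi_i=\kappa_i^+/\kappa_i^- .$$
Number the peaks so that $\chi_1\ge\dots\ge\chi_{n_\kappa}$, and put $\chi_{n_\kappa+1}=1$.

For example, take separated interior inclusions in a connected background with $\kappa=1$. Inclusions with $\kappa=\chi>1$ give one peak each, of prominence $\chi$. Inclusions with $\kappa<1$ give none. Barrier heights of this kind are known to govern small eigenvalues in the theory of metastability [7].

The next assumption is used only in section 4 and Appendix B.

**Assumption 2.1.**

1. $\mathcal T_0$ consists of parallelograms or parallelepipeds. The finite element mesh is a conforming, shape-regular, quasi-uniform refinement by cells of the same kind, with Gauss–Legendre–Lobatto nodes.
2. $c_1\mathbf D\le\mathbf M\le c_2\mathbf D$ in the sense of quadratic forms.
3. Distinct clusters of the same level have disjoint closures.

Constants may depend on $\mathcal T_0$, the mesh regularity, $c_1$, and $c_2$. They do not depend on $h$, $N$, $f$, or the values $\kappa_T$.

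Condition 3 excludes checkerboard contacts. It allows floating and nested inclusions. The mesh size and degree enter through
$$S=\sum_n\|\nabla\phi_n\|_{L^2(\Omega)}^2,$$
where the sum runs over all nodes. This is the trace of the stiffness matrix for $\kappa=1$.

## 3. The structure of the plateaus

This section applies to arbitrary symmetric positive definite $\mathbf A$ and $\mathbf M$. Its supporting lemmas are in Appendix A.

**Assumption 3.1.** $\mathbf H$ has $m\ge1$ eigenvalues in $[\lambda_1,\lambda_s]$ and the rest in $[\lambda_f,\Lambda]$, where $\delta:=\lambda_s/\lambda_f\le1/4$.

We call the two parts *slow* and *fast*. Their spectral projections are $\Pi_s$ and $\Pi_f$. A subscript $s$ or $f$ on a norm or integral restricts $\mu$ to that part. Put
$$\nu=\sqrt{\Lambda/\lambda_f},\qquad \gamma(t)=\delta\Big(\log\frac{|\mathbf r_0|}{t}+m\log\frac{\Lambda}{\lambda_1}\Big)\quad(0<t\le|\mathbf r_0|).$$
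Note that $m\delta\le\gamma(t)$.

The *slow iteration* is CG with initial error $\Pi_se_0$. We mark its quantities with a bar and write $\sigma_j=\|\bar e_j\|_E$. It terminates after $m'\le m$ steps, and $\bar e_j=0$, $\bar\rho_j=0$ for $j\ge m'$. The *deflated iteration* is CG with initial error $\Pi_fe_0$. Let $k_f(\varepsilon)$ be the first step at which its energy error is at most $\varepsilon$.

For the full iteration, let $J=J(k)$ count the Ritz values that are at most $\lambda_f/2$. Factor
$$p_k=Pq,\qquad P=\prod_{i\le J}(1-\lambda/\theta_i),\qquad q=\prod_{i>J}(1-\lambda/\theta_i). \tag{3.1}$$
By interlacing, $J(k)$ increases from $0$ to $m'$ in increments of at most one. For $0\le j<m'$, let $k_j$ be the last step with $J(k)=j$.

The first theorem describes the path of the iteration.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\gamma=\gamma(t)\le c$. Consider a step $k$ such that $|\mathbf r_i|\ge t$ for all $i<k$. If $J=0$, then $\|\Pi_se_k-\bar e_0\|_E\le C\gamma\sigma_0$. If $J\ge1$, there is $\alpha\in(0,1]$ such that*
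$$\|\Pi_se_k-(1-\alpha)\bar e_{J-1}-\alpha\bar e_J\|_E\le C\sqrt\gamma\,\|e_k\|_E, \tag{3.2}$$
$$\|\Pi_fe_k\|_E^2=\alpha(1-\alpha)(\sigma_{J-1}^2-\sigma_J^2)+O(\gamma)\|e_k\|_E^2, \tag{3.3}$$
$$\|e_k\|_E^2=(1+O(\gamma))\big((1-\alpha)\sigma_{J-1}^2+\alpha\sigma_J^2\big), \tag{3.4}$$
$$|\mathbf r_k|\ge(1-C\gamma)(1-\alpha)\bar\rho_{J-1}. \tag{3.5}$$

So the slow error follows the polygon with vertices $\bar e_0,\bar e_1,\dots$. Since $\sigma_{J-1}^2-\sigma_J^2=\|\bar e_{J-1}-\bar e_J\|_E^2$, the size of the fast error is the height of the semicircle over the current edge. In the middle of an edge, CG has reintroduced fast error of half the edge length, and the residual rises with it.

*Proof.* By Lemma A.2(a),(b),
$$1-C\gamma\le q\le1\quad\text{on }[0,\lambda_s]. \tag{3.6}$$
This settles the case $J=0$, so let $J\ge1$.

*Step 1: a reweighted slow iteration.* Write $\langle g,g'\rangle_s=\int_s gg'q^2\,d\mu$, and define $\langle\cdot,\cdot\rangle_f$ likewise. Let $\tilde p_j$ be the CG polynomials for $\langle\cdot,\cdot\rangle_s$, and let $\tilde\sigma_j=\|\tilde p_jq\|_s$. The difference $g=\tilde p_j-\bar p_j$ vanishes at $0$. Applying (2.2) to both measures gives
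$$\|gq\|_s^2=\int_s(1-q^2)\,\bar p_j\,g\,d\mu\le C\gamma\sigma_j\|g\|_s .$$
With (3.6), this yields
$$\|\tilde p_jq-\bar p_j\|_s\le C\gamma\sigma_j,\qquad\tilde\sigma_j=(1+O(\gamma))\sigma_j. \tag{3.7}$$

*Step 2: decomposition of $P$.* Both $P$ and $\tilde p_J$ equal $1$ at $0$ and have $J$ positive zeros. Hence there is $\alpha>0$ for which $P$ and $\alpha\tilde p_J$ have the same leading coefficient. With $\Delta=\tilde p_J-\tilde p_{J-1}$, write
$$P=\tilde p_J-(1-\alpha)\Delta+w,\qquad\deg w<J,\quad w(0)=0. \tag{3.8}$$
The three terms are mutually orthogonal for $\langle\cdot,\cdot\rangle_s$. By (2.2), $P$ is orthogonal to $w$ and $\Delta$ for $\langle\cdot,\cdot\rangle_s+\langle\cdot,\cdot\rangle_f$. Therefore
$$\|wq\|_s^2=-\langle P,w\rangle_f,\qquad\alpha(1-\alpha)\|\Delta q\|_s^2=\langle P,\alpha\Delta\rangle_f. \tag{3.9}$$
Lemma A.2(a) gives $\lambda_f\|wq\|_f^2\le[wq]_f^2\le[wq]_s^2\le\lambda_s\|wq\|_s^2$. The first identity in (3.9) then implies
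$$\|wq\|_s\le\sqrt\delta\,\|p_k\|_f. \tag{3.10}$$

*Step 3: the semicircle.* The polynomial $\Delta/\lambda$ is the orthogonal polynomial of degree $J-1$ for $\lambda^2q^2\,d\mu$ on the slow part. Its zeros therefore lie in $(0,\lambda_s]$. So do $\theta_1,\dots,\theta_{J-1}$, because the gap contains at most one Ritz value. Since $\alpha\Delta$ and $P$ have the same leading coefficient,
$$\frac{\alpha\Delta(\lambda)}{P(\lambda)}=\frac{\lambda}{\lambda-\theta_J}\,(1+O(J\delta))>0\qquad(\lambda\ge\lambda_f). \tag{3.11}$$
By (3.9), it follows that $\alpha\le1$.

We claim that $\theta_J\|p_k\|_f^2\le2\lambda_s\|p_k\|^2$. This is clear if $\theta_J\le2\lambda_s$. Otherwise, (2.2) with $R=p_k/(\lambda-\theta_J)$ gives
$$\|p_k\|_f^2\le\int_f\frac{\lambda p_k^2}{\lambda-\theta_J}\,d\mu=\int_s\frac{\lambda p_k^2}{\theta_J-\lambda}\,d\mu\le\frac{2\lambda_s}{\theta_J}\|p_k\|^2 .$$
On the fast part, $1\le\lambda/(\lambda-\theta_J)\le1+2\theta_J/\lambda_f$. Combining the claim with (3.9) and (3.11), we obtain
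$$\alpha(1-\alpha)\|\Delta q\|_s^2=\|p_k\|_f^2+O(\gamma)\|p_k\|^2. \tag{3.12}$$

*Step 4: conclusion.* We have $\|\Delta q\|_s^2=\tilde\sigma_{J-1}^2-\tilde\sigma_J^2$. By (3.8), (3.10), and (3.12),
$$\|p_k\|^2=\tilde\sigma_J^2+(1-\alpha)^2\|\Delta q\|_s^2+\|wq\|_s^2+\|p_k\|_f^2=(1-\alpha)\tilde\sigma_{J-1}^2+\alpha\tilde\sigma_J^2+O(\gamma)\|p_k\|^2 .$$
With (3.7), this proves (3.4). In particular, $(1-\alpha)\sigma_{J-1}^2$ and $\alpha\sigma_J^2$ are at most $C\|e_k\|_E^2$. Then (3.3) follows from (3.7) and (3.12), and (3.2) follows from (3.7), (3.8), and (3.10).

Finally, $P-\alpha\tilde p_J$ has degree less than $J$ and equals $1-\alpha$ at $0$. It is orthogonal to $\tilde p_J$ for $\lambda q^2\,d\mu$ on the slow part. Hence $|\mathbf r_k|\ge[(P-\alpha\tilde p_J)q]_s$, and (3.6) gives (3.5). ∎

The second theorem shows that no vertex of the polygon is skipped, and says when each one is visited.

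**Theorem 3.3.** *Let Assumption 3.1 hold, let $0\le j<m'$, and let $\gamma=\gamma(\bar\rho_j)\le c$. Then*
$$\|e_{k_j}-\bar e_j\|_E\le C\sqrt\gamma\,\sigma_j, \tag{3.13}$$
$$\tfrac12\bar\rho_j\le\min_{i\le k_j}|\mathbf r_i|\le C\sqrt{(j+1)\nu}\;\bar\rho_j. \tag{3.14}$$
*Moreover, if $\bar\theta_1,\dots,\bar\theta_j$ are the zeros of $\bar p_j$, then*
$$|k_j-k_f(\varepsilon_j)|\le C(j+1)\nu,\qquad\varepsilon_j=\frac{|\bar{\mathbf r}_j|}{\sqrt{\lambda_f}}\prod_{i\le j}\frac{\bar\theta_i}{\lambda_f}. \tag{3.15}$$

*Proof.* The upper bound in (3.14) is Lemma A.2(c). The lower bound follows by induction on $k\le k_j$. If the earlier residuals are at least $\bar\rho_j/2$, then Lemma A.2(b) gives $|\mathbf r_k|\ge(1-C\gamma)\bar\rho_j\ge\bar\rho_j/2$.

Let $q_+$ be the factor $q$ at step $k_j+1$. It has degree $k_j-j$, and Lemma A.2(a) gives
$$[\bar p_jq_+]_f\le[\bar p_j]_s=|\bar{\mathbf r}_j|\le\sqrt{\lambda_s}\,\sigma_j. \tag{3.16}$$
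Using $\bar p_jq_+$ as a trial polynomial, we get $\|e_{k_j}\|_E^2\le(1+\delta)\sigma_j^2$. At step $k_j$ itself, $\deg P=j$ and (3.6) holds, so
$$\|e_{k_j}\|_E^2\ge(1-C\gamma)\big(\sigma_j^2+\|P-\bar p_j\|_s^2\big)+\|\Pi_fe_{k_j}\|_E^2 .$$
These two bounds and (3.6) imply (3.13).

We turn to (3.15). Multiplication by a Chebyshev polynomial shows that $k_f(\varepsilon/2)\le k_f(\varepsilon)+C\nu$. On the fast part, $|\bar p_j|\ge(1-\delta)^j\prod_i\lambda_f/\bar\theta_i$. Thus (3.16) gives $\|q_+\|_f\le2\varepsilon_j$, and so $k_f(\varepsilon_j)\le k_j+C\nu$.

For the reverse bound, let $q_0$ be the polynomial of the deflated iteration at step $k_f(\varepsilon_j/8)$. We have
$$\|\Pi_fe_0\|_E/\varepsilon_j\le(\Lambda/\lambda_1)^j|\mathbf r_0|/\bar\rho_j .$$
Hence Lemma A.1(b) gives $1-C\gamma\le q_0\le1$ on $[0,\lambda_s]$.

With $n=\lceil\nu\rceil$, define the Fejér polynomial $F$ of degree $n-1$ by
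$$F(\Lambda\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2 .$$
On $[0,\Lambda]$ it satisfies $0\le F\le1$ and $\lambda F\le\lambda_f$. By Markov's inequality, $F\ge1-C\delta$ on $[0,\lambda_s]$. Therefore $g=q_0F^{j+1}$ satisfies $3/4\le g\le1$ on $[0,\lambda_s]$.

Let $\Phi_i$ be the monic multiple of $\bar p_i$. It minimizes $[\cdot]_s$ among monic polynomials of degree $i$, so $[\Phi_{i+1}]_s\le\lambda_s[\Phi_i]_s$. Also $[\Phi_j]_s=\varepsilon_j\lambda_f^{j+1/2}$. Expanding a polynomial $R$ of degree at most $j$ in this orthogonal basis, we find for $\lambda\ge\lambda_f$ that
$$R(\lambda)^2\le[R]_s^2\sum_{i\le j}\frac{\lambda^{2i}}{[\Phi_i]_s^2}\le\frac{2\lambda^{2j}[R]_s^2}{\varepsilon_j^2\lambda_f^{2j+1}} .$$
It follows that $\|\lambda Rg\|_f^2\le\lambda_f[R]_s^2/32$. In addition, $\|\lambda Rg\|_s^2\le\lambda_s[R]_s^2$ and $[Rg]^2\ge\frac9{16}[R]_s^2$.

The quotient (2.3) is thus at most $\lambda_f/2$ on the $(j+1)$-dimensional space of polynomials $Rg$. By the min–max principle, $J\ge j+1$ at step $\deg g+j+1$, or at termination if that comes first. Hence $k_j\le k_f(\varepsilon_j)+C(j+1)\nu$. ∎

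Inserting the Chebyshev bound for $k_f$ into (3.15) gives upper bounds of the kind found in [3, 15]. Formula (3.15) is two-sided and uses the actual deflated iteration, however fast it converges.

We can now identify what any test that requires a small residual returns.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, there is $j\in\{0,\dots,m'\}$ such that*
$$\|e_k-\bar e_j\|_E\le C\Big(\sqrt\gamma\,\sigma_j+\frac{|\mathbf r_k|}{\sqrt{\lambda_f}}\Big),\qquad|\mathbf r_k|\ge\tfrac13\bar\rho_j .$$
*If $j\ge1$, then also $t\le C\sqrt{j\nu}\,\bar\rho_{j-1}$.*

*Proof.* Take $j=J$ if $J=0$ or $\alpha\ge1/2$, and $j=J-1$ otherwise. Since $\min\{\alpha,1-\alpha\}^2\le\alpha(1-\alpha)$, Theorem 3.2 gives
$$\|e_k-\bar e_j\|_E\le2\|\Pi_fe_k\|_E+C\sqrt\gamma\,\|e_k\|_E .$$
The first claim follows from $\|\Pi_fe_k\|_E\le|\mathbf r_k|/\sqrt{\lambda_f}$ and $\|e_k\|_E\le\sigma_j+\|e_k-\bar e_j\|_E$. The second follows from Lemma A.2(b) if $j=J$, and from (3.5) if $j=J-1$. If $j\ge1$, then $k>k_{j-1}$, and Lemma A.2(c) gives the third. ∎

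## 4. Highly variable piecewise constant coefficients

Assumption 2.1 holds throughout this section. The supporting lemmas are in Appendix B.

### 4.1. The network iteration

For $0\le m\le n_\kappa$, let $W$ be the subspace of functions with zero mean on each of the first $m$ peaks. Let $Z$ be its energy-orthogonal complement. Each function in $Z$ has the least energy compatible with its $m$ peak means. In these coordinates, the stiffness matrix on $Z$ is a discrete *capacitance matrix*, as in network approximations [6].

The *network iteration* is CG, started from zero, for the Galerkin restrictions of $\mathbf A$, $\mathbf b$, and $\mathbf M$ to $Z$. It has $m$ unknowns. We denote its errors by $\hat e_j$ and its polynomials by $\hat p_j$.

**Theorem 4.1.** *Let $1\le m\le n_\kappa$ and $\chi_m\ge C\chi_{m+1}$. Then Assumption 3.1 holds with*
$$\lambda_1\asymp\frac1{S\chi_1},\qquad\lambda_s\asymp\frac1{S\chi_m},\qquad\lambda_f\asymp\frac1{S\chi_{m+1}},\qquad\Lambda\asymp1 .$$
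*If also $\chi_1\le2\chi_m$, then for all $j$,*
$$\|\bar e_j-\hat e_j\|_E\le C\sqrt{\chi_{m+1}/\chi_m}\;\|u_h\|_E .$$

The factor $2$ can be replaced by any fixed number. By (3.13), the iterate on plateau $j$ is then close to $u_h-\hat e_j$. This is the finite element solution under the constraint that the peak means equal those of the $j$-th network iterate.

*Proof.* The first statement follows from Lemmas B.1 and B.2 and the min–max principle. We choose $\lambda_s$ and $\lambda_f$ so that the Rayleigh quotient $a(v,v)/v^T\mathbf Mv$ is at most $\lambda_s$ on $Z$ and at least $\lambda_f$ on $W$.

Let $\Pi_Z$ be the energy projection onto $Z$. For $v$ in the slow space and $w=v-\Pi_Zv\in W$, the Cauchy–Schwarz inequality gives
$$\|w\|_E^2=w^T\mathbf M\mathbf Hv\le\sqrt\delta\,\|w\|_E\|v\|_E .$$
The two spaces have equal dimension, so $\mathbf E=\Pi_Z-\Pi_s$ has energy norm at most $\sqrt\delta$.

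The preconditioned network operator is $\mathbf H_Z=(\Pi_Z\mathbf H^{-1}|_Z)^{-1}$, and its spectrum lies in $[\lambda_1,\lambda_s]$. For $\mathbf X=\mathbf H\Pi_s$ and $\mathbf Y=\mathbf H_Z\Pi_Z$, we have
$$\mathbf Y-\mathbf X=\mathbf Y\mathbf E+\mathbf E\mathbf X-\mathbf Y\mathbf H^{-1}\mathbf E\mathbf X .$$
Since $\lambda_s\le C\lambda_1$, this has norm at most $C\sqrt\delta\,\lambda_s$. Put $\xi=\sqrt\delta\,\|u_h\|_E$, and note that $\hat e_0=\Pi_Zu_h$. For $\deg p\le m$, it follows that
$$\|p(\mathbf H)\bar e_0-p(\mathbf H_Z)\hat e_0\|_E\le C\xi\max_{[0,\lambda_s]}|p|. \tag{4.1}$$

The polynomials $\bar p_j$ and $\hat p_j$ have their zeros in $[\lambda_1,\lambda_s]$, so they are bounded by $C$ on $[0,\lambda_s]$. In particular, $\|\hat e_j\|_E\le\sigma_j+C\xi$. This finishes the proof if $\sigma_j=0$.

Otherwise, let $\varphi_0,\dots,\varphi_j$ be the orthonormal polynomials for $\|\cdot\|_s$. They satisfy $\sigma_j^{-2}=\sum_i\varphi_i(0)^2$. Their zeros also lie in $[\lambda_1,\lambda_s]$, so $|\varphi_i|\le C|\varphi_i(0)|$ on $[0,\lambda_s]$. For $g=\bar p_j-\hat p_j$, this gives $\sigma_j\max_{[0,\lambda_s]}|g|\le C\|g\|_s$.

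By (2.2) for the two iterations,
$$\|g\|_s^2=-a\big(\hat p_j(\mathbf H)\bar e_0,\,g(\mathbf H)\bar e_0\big),\qquad a\big(\hat e_j,\,g(\mathbf H_Z)\hat e_0\big)=0 .$$
Adding these and using (4.1), we get
$$\|g\|_s^2\le C\xi\|g\|_s+C\xi(\sigma_j+\xi)\max_{[0,\lambda_s]}|g|\le C\xi\|g\|_s+C\xi^2 .$$
Thus $\|g\|_s\le C\xi$, and (4.1) with $p=\hat p_j$ completes the proof. ∎

### 4.2. When a residual criterion fails

Put $\hat t=\sqrt S\,t$. For a constant coefficient, (2.1) guarantees $\|e_k\|_E\le C\hat t$. We ask when the coefficient causes a further loss. The first answer concerns a given load and tolerance.

**Theorem 4.2.** *Suppose that $\kappa$ has $m\ge1$ peaks, all with prominence in $[\chi,2\chi]$. Let $0<t\le|\mathbf r_0|$ and $\chi\ge C\log(2+S\chi|\mathbf r_0|/t)$. Let $k$ be the step at which (2.1) stops.*

*(a) If no $\sigma_i$ lies in $(\hat t,\ C\chi^{1/2}\hat t\,]$, then $\|e_k\|_E\le C\hat t$.*

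*(b) If some $\sigma_i$ lies in $[C\hat t,\ c\chi^{1/2}S^{-1/4}\hat t\,]$, then $\|e_k\|_E\ge\sigma_i/2$.*

*Proof.* By Theorem 4.1, we have $\gamma(t)\le c$ and $\nu\asymp\sqrt S$. Since $\sqrt{\lambda_1}\,\sigma_j\le\bar\rho_j\le\sqrt{\lambda_s}\,\sigma_j$, we also have $\bar\rho_j\asymp(S\chi)^{-1/2}\sigma_j$. Corollary 3.4 therefore provides $j$ with
$$\big|\|e_k\|_E-\sigma_j\big|\le\tfrac14\sigma_j+C\hat t,\qquad\sigma_j\le C\chi^{1/2}\hat t,$$
and with $\sigma_{j-1}>c\chi^{1/2}S^{-1/4}\hat t$ if $j\ge1$. In case (a), this forces $\sigma_j\le\hat t$. In case (b), it forces $j\le i$, so $\sigma_j\ge\sigma_i\ge C\hat t$. ∎

In this setting, $\varepsilon_j\asymp\sigma_j\chi^{-j-1/2}$ in (3.15). Each network step thus takes as long as the deflated iteration needs to gain a further factor of order $\chi\sigma_{j-1}/\sigma_j$, up to $C\sqrt S$ steps.

The second answer needs no gap. It shows that the largest prominence is the right measure of contrast.

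**Theorem 4.3.** *The criterion (2.1) always gives $\|e_k\|_E\le C\chi_1^{1/2}\hat t$. Conversely, suppose that $\chi_1\ge C$ and $\mu(\{\lambda_1\})>0$. Then there is a tolerance $t>0$ for which it stops with $\|e_k\|_E\ge c\chi_1^{1/2}S^{-1/4}\hat t$.*

*Proof.* Lemma B.2 with $m=0$ gives $\lambda_1\ge c/(S\chi_1)$, which proves the first claim.

For the converse we use the Hardy inequality [20]. For finite positive sequences $\beta_i$ and $\omega_l$, it states that
$$\sum_i\beta_i\Big(\sum_{l\ge i}y_l\Big)^2\le4B\sum_l\frac{y_l^2}{\omega_l},\qquad B=\max_n\Big(\sum_{i\le n}\beta_i\Big)\Big(\sum_{l\ge n}\omega_l\Big).$$
Apply it to the quotient in Lemma A.1(a) at termination, where $\theta_1=\lambda_1$. We obtain a step $n$ before termination with $\|e_n\|_E\ge\rho_n/(2\sqrt{\lambda_1})$.

Take $t=\min_{i\le n}|\mathbf r_i|$, so that the criterion stops at some $k\le n$. By Lemma B.2, at most $n_\kappa$ eigenvalues, and hence at most $n_\kappa$ Ritz values, lie below $c/S$. Lemma A.1(c) then gives $t\le CS^{1/4}\rho_n$. Finally, $\lambda_1\le C/(S\chi_1)$ by Lemma B.2 with $m=1$. ∎

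### 4.3. Reliability and efficiency of a criterion based on residual sums

Weighted norms on the subdomains of [13] do not control the error of every vector. To see this, take one inclusion with $\kappa=\chi$ in a unit background. Let $z$ equal $1$ on the inclusion and be discrete harmonic outside it. Neither $\|z\|_E$ nor $\mathbf Az$ depends on $\chi$. However, $\mathbf Az$ is supported on interface nodes, whose weight is $1/\chi$. All its weighted subdomain norms therefore tend to zero as $\chi\to\infty$.

What these norms miss is the net flux out of the inclusion. Let $\mathbf 1_i$ be the nodal vector that equals $1$ on the closure of $\mathcal C_i$ and $0$ elsewhere. Define
$$\eta_{\rm flux}(\mathbf r)^2=\sum_{i=1}^{n_\kappa}\frac{(\mathbf 1_i^T\mathbf r)^2}{\kappa_i^-},\qquad\mathbf r_k^{\rm av}=\frac1d\sum_{l=k}^{k+d-1}\mathbf r_l .$$
After termination we keep the iterates constant. Only the scalars $\mathbf 1_i^T\mathbf r_l$ need to be stored.

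**Theorem 4.4.** *Let $d\ge\sqrt S$. For every load and every step $k$,*
$$c\,\|e_k\|_E\le\eta_{\rm alg}+\eta_{\rm flux}(\mathbf r_k^{\rm av})\le C\,\|e_k\|_E .$$

*Proof.* The residuals are orthogonal in the $\mathbf M^{-1}$ inner product. By Lemma A.1(a),
$$|\mathbf r_k^{\rm av}|^2=d^{-2}\sum_{l=k}^{k+d-1}|\mathbf r_l|^2\le\Lambda d^{-2}\eta_{\rm alg}^2\le CS^{-1}\eta_{\rm alg}^2,$$
where $\Lambda\le C$ by Lemma B.1. Let $e^{\rm av}=\mathbf A^{-1}\mathbf r_k^{\rm av}$. By convexity, $\|e^{\rm av}\|_E\le\|e_k\|_E$ and $\|e_k-e^{\rm av}\|_E\le\eta_{\rm alg}$. Both inequalities now follow from Lemma B.3 applied to $e^{\rm av}$, together with $\eta_{\rm alg}\le\|e_k\|_E$. ∎

Consider the criterion
$$\eta_{\rm alg}+\eta_{\rm flux}(\mathbf r_k^{\rm av})\le\tau\eta,$$
where $\eta$ is any estimate of the discretization error. It implies $\|e_k\|_E\le C\tau\eta$, and it holds whenever $\|e_k\|_E\le c\tau\eta$. The constants are independent of $h$, $N$, and the values of $\kappa$. The delay does not depend on $\kappa$, and no spectral gap is needed.

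### 4.4. Comparison with reported experiments

The high-contrast computations in [13] use floating point arithmetic, graded triangular meshes, and incomplete Cholesky preconditioning. We therefore compare with them only qualitatively.

For inclusions with $\kappa=10^{-6}$, the global criterion succeeds, as Theorem 4.3 suggests. For three inclusions with $\kappa=10^6$, the residual oscillates strongly over three plateaus, in line with Theorems 3.2 and 3.3 for $m=3$. At degree $N=6$, the three failing criteria stop at steps 417, 419, and 435. Each returns 53.17 times the discretization error, and the same coincidence occurs for $N=4$ and $N=8$. Corollary 3.4 explains this: up to small terms, a test that fires at a small residual can return only one of the errors $\bar e_0,\dots,\bar e_{m'}$.

## 5. Conclusion

When the spectrum has a wide gap, CG runs a second CG iteration on the slow eigenvalues, and each plateau is one of its iterates. For conducting inclusions of comparable prominence, under Assumption 2.1, this second iteration is close to CG on the capacitance network. The global residual criterion needs replacing when a plateau height falls in the window of Theorem 4.2. Theorem 4.4 supplies a replacement that does not require deciding this in advance.

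Some questions remain open. The upper ends of the two windows in Theorem 4.2 differ by a factor of order $S^{1/4}$. The constants in section 4 depend on the partition, and hence on the number of inclusions. Rounding errors are not covered.

## Appendix A. Supporting lemmas for section 3

Part (a) of the first lemma is the classical representation of a Jacobi matrix as a string [16]. Assumption 3.1 is not needed for this lemma.

**Lemma A.1.** *Let $k\ge1$. For $i<k$, put $\beta_i=|\mathbf r_i|^{-2}$ and $\omega_i=\|e_i\|_E^2-\|e_{i+1}\|_E^2$.*

*(a) We have $|\mathbf r_i|^2\le\Lambda\omega_i$. The Ritz values at step $k$ are the eigenvalues of the quotient*
$$\sum_{i<k}\omega_i^{-1}(v_i-v_{i+1})^2\Big/\sum_{i<k}\beta_iv_i^2,\qquad v_k=0 .$$

*(b) If $\mu$ is supported in $[b,\infty)$ with $b>0$, then*
$$b\sum_i\theta_i^{-1}\le1+2\log\min\Big\{\frac{|\mathbf r_0|}{\rho_{k-1}},\ \frac{\|e_0\|_E}{\|e_{k-1}\|_E}\Big\}.$$

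*(c) If $0<b\le\Lambda$ and at most $J$ Ritz values at step $k$ are at most $b/2$, then*
$$\min_{i<k}|\mathbf r_i|^2\le10(J+1)\sqrt{\Lambda/b}\;\rho_{k-1}^2 .$$

*Proof.* (a) The trial polynomial $(1-\lambda/\Lambda)p_i$ gives the inequality. For $\deg R<k$, put $v_i=\int\lambda Rp_i\,d\mu$, so that $v_k=0$. The $p_i$ are orthogonal for $\lambda\,d\mu$, hence $[R]^2=\sum\beta_iv_i^2$. The differences $p_i-p_{i+1}$ are orthogonal for $\mu$, have squared norms $\omega_i$, and span the polynomials $\lambda R$. Hence $\|\lambda R\|^2=\sum\omega_i^{-1}(v_i-v_{i+1})^2$. Now use (2.3).

(b) In the variables $(v_l-v_{l+1})/\sqrt{\omega_l}$, the trace of the reciprocal quotient is
$$\sum_i\theta_i^{-1}=\sum_{i\le l<k}\beta_i\omega_l .$$
By minimality, $b\|e_i\|_E^2\le\rho_i^2$. Summing first over $l$ therefore bounds $b\sum_i\theta_i^{-1}$ by
$$\sum_{i<k}\frac{\beta_i}{\beta_0+\dots+\beta_i}\le1+2\log\frac{|\mathbf r_0|}{\rho_{k-1}} .$$
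Summing first over $i$ bounds it by
$$\sum_{l<k}\frac{\omega_l}{\|e_l\|_E^2}\le1+2\log\frac{\|e_0\|_E}{\|e_{k-1}\|_E} .$$

(c) Let $t=\min_{i<k}|\mathbf r_i|$, $X_i=\sum_{l<i}\beta_l$, and $X=X_k=\rho_{k-1}^{-2}$. Put $\xi=(J+1)\pi/(Xt^2)$. Take $v_i=g(X_i)$, where $g$ lies in the span of $\sin(n\pi y/X)$ for $1\le n\le J+1$. Then $t^{-2}\|g'\|_{L^2(0,X)}\le\xi\|g\|_{L^2(0,X)}$.

We have $\beta_i\le t^{-2}$ and $\omega_i^{-1}\le\Lambda\beta_i$. Hence the numerator in (a) is at most $\Lambda\xi^2\|g\|_{L^2}^2$. Comparing $g$ with the step function with values $v_i$, we see that the square root of the denominator is at least $(1-\xi)\|g\|_{L^2}$.

If $\xi\le\frac13\sqrt{b/\Lambda}$, the quotient would be at most $b/4$ on a space of dimension $J+1$. This contradicts the hypothesis. So $\xi>\frac13\sqrt{b/\Lambda}$, which gives the claim. ∎

**Lemma A.2.** *Under Assumption 3.1, the factorization (3.1) has the following properties.*

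*(a) We have $0\le q\le1$ on $[0,\lambda_s]$, and $[Rq]_f\le[Rq]_s$ whenever $\deg R<J$.*

*(b) If $|\mathbf r_i|\ge t$ for all $i<k$, then $q\ge1-C\gamma(t)$ on $[0,\lambda_s]$, and $|\mathbf r_k|\ge(1-C\gamma(t))\bar\rho_J$.*

*(c) For $0\le j<m'$, we have $\min_{i\le k_j}|\mathbf r_i|\le C\sqrt{(j+1)\nu}\,\bar\rho_j$.*

*Proof.* (a) The zeros of $q$ exceed $\lambda_s$, which gives the first claim. The polynomial $Rq$ lies in the span of the first $J$ eigenvectors of (2.3). Hence
$$\lambda_f[Rq]_f^2\le\|\lambda Rq\|^2\le\tfrac12\lambda_f\big([Rq]_s^2+[Rq]_f^2\big).$$

(b) If $J=k$, then $q=1$. Otherwise, let $\mu_G$ be the $k$-point Gauss rule for $\lambda\,d\mu$. Its nodes are the $\theta_i$, and it is exact up to degree $2k-1$.

Consider CG for the measure $\lambda^{-1}P^2\mu_G$. It terminates at step $k-J$ with Ritz values $\theta_{J+1},\dots,\theta_k$. By exactness, its initial residual norm is $[P]\le(\Lambda/\lambda_1)^J|\mathbf r_0|$. Again by exactness, its minimal residual at step $k-J-1$ is at least $\rho_{k-1}$. Lemma A.1(b) with $b=\lambda_f/2$ gives
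$$\lambda_s\sum_{i>J}\theta_i^{-1}\le2\delta\Big(1+2\log\frac{|\mathbf r_0|}{\rho_{k-1}}+2J\log\frac\Lambda{\lambda_1}\Big).$$
By Lemma A.1(c), $t^2\le10(m+1)\nu\rho_{k-1}^2$. The right-hand side above is therefore at most $C\gamma(t)$. Since $q(\lambda)\ge1-\lambda\sum_{i>J}\theta_i^{-1}$ on $[0,\lambda_s]$, the bound on $q$ follows.

In both cases, the residual bound follows from $|\mathbf r_k|\ge[Pq]_s$ and $[P]_s\ge\bar\rho_J$.

(c) Apply (a) at step $k_j+1$, with $R$ the polynomial that attains $\bar\rho_j$. Since $\deg Rq\le k_j$, we obtain $\rho_{k_j}^2\le[Rq]^2\le2\bar\rho_j^2$. Now use Lemma A.1(c) at that step, with $b=\lambda_f$. ∎

## Appendix B. Supporting lemmas for section 4

For $T\in\mathcal T_0$, put $Q_T(v)=\sum_n\|\nabla\phi_n\|_{L^2(T)}^2\,v(x_n)^2$, where the $x_n$ are the nodes. Then $v^T\mathbf Dv=\sum_T\kappa_TQ_T(v)$ and $S=\sum_TQ_T(1)$.

**Lemma B.1.** *For finite element functions $v$ on $T$,*
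$$c\|\nabla v\|_{L^2(T)}^2\le Q_T(v)\le CS\|v\|_{H^1(T)}^2,\qquad Q_T(1)\ge cS .$$

*Proof.* Let $l_i$ and $w_i$ be the one-dimensional Lagrange polynomials and quadrature weights. We use two published facts for polynomials $g$ of degree at most $N$, with norms taken in $L^2(-1,1)$:

- $\|g\|^2\le\sum_iw_ig(x_i)^2\le3\|g\|^2$ [9].
- $\|g'\|\asymp\|(Ig)'\|$ uniformly in $N$, where $I$ is piecewise linear interpolation at the nodes [8].

The first gives $\|l_i\|^2\asymp w_i$. The second gives $\|g'\|^2\le C\sum_i\|l_i'\|^2g(x_i)^2$.

On the reference element, $Q$ is therefore equivalent to the sum over coordinate directions of $\sum_i\|l_i'\|^2\|v(x_i,\cdot)\|_{L^2}^2$. This sum is at least $c\|\nabla v\|_{L^2}^2$. By the trace inequality, it is at most $Cs_N\|v\|_{H^1}^2$, where $s_N=\sum_i\|l_i'\|^2$. For $v=1$ it is comparable to $s_N$. Scaling and summing over the elements gives $Q_T(1)\asymp S\asymp s_Nh^{-2}$ and the stated bounds. ∎

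Write $\langle v\rangle_T$ for the mean of $v$ over a cell, with mean $0$ on the ground. Suppose that $T\in\mathcal T_0$ and $T'$ belong to one cluster of level $y$. Chaining Poincaré inequalities through common faces, as in [21], gives
$$y\,\|v-\langle v\rangle_{T'}\|_{H^1(T)}^2\le C\|v\|_E^2. \tag{B.1}$$

Say that a cell *borders* $\mathcal C_i$ if it is not in $\mathcal C_i$ but their closures meet. By Assumption 2.1(3), such a cell has value at most $\kappa_i^-$. In particular, it is not the ground.

Let $\psi_i$ be the lowest-order function on $\mathcal T_0$ that equals $1$ at the vertices of $\mathcal C_i$ and $0$ at the other vertices. Then $\psi_i\in\mathcal V_{h,N}$, and $\psi_i-\mathbf 1_i$ vanishes outside the bordering cells. Consequently,
$$\|\psi_i\|_E^2\le C\kappa_i^-,\qquad(\psi_i-\mathbf 1_i)^T\mathbf D(\psi_i-\mathbf 1_i)\le S\kappa_i^-. \tag{B.2}$$

**Lemma B.2.** *For $0\le m\le n_\kappa$, we have $\dim Z=m$ and*
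$$w^T\mathbf Dw\le CS\chi_{m+1}\|w\|_E^2\qquad(w\in W).$$
*If $m\ge1$ and $\chi_m\ge C$, then also*
$$z^T\mathbf Dz\ge cS\chi_m\|z\|_E^2\qquad(z\in Z).$$

*Proof.* Given a cell $T$, consider its cluster of level $y=\kappa_T/\chi_{m+1}$. The top is either the ground or a peak $i$ with $\kappa_i^+\ge\kappa_T$ and $\kappa_i^-<y$. In the second case $\chi_i>\ch_{m+1}$, so $i\le m$. In either case, $w$ has mean zero on the top. The first inequality follows from (B.1) and Lemma B.1.

The function $\psi_i$ has mean $1$ on peak $i$, mean $0$ on higher peaks, and means in $[0,1]$ on lower peaks. The matrix of means is thus unit triangular, and $\dim Z=m$. Given $z\in Z$, there is a combination $\sum_{l\le m}b_l\psi_l$ with the same $m$ peak means. Each $|b_l|$ is at most $C$ times the sum of $|\langle z\rangle_i|$ over the peaks $i\le m$ that are not lower than $l$. By energy minimality and (B.2),
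$$\chi_m\|z\|_E^2\le C\sum_{l\le m}\kappa_l^+b_l^2\le C\sum_{i\le m}\kappa_i^+\langle z\rangle_i^2 .$$
On each peak, apply Lemma B.1 to the constant $\langle z\rangle_i$ and to $z-\langle z\rangle_i$. With the Poincaré inequality, this bounds the right-hand side by $CS^{-1}z^T\mathbf Dz+C\|z\|_E^2$. The last term can be absorbed when $\chi_m$ is large. ∎

**Lemma B.3.** *For $e\in\mathcal V_{h,N}$ and $\mathbf r=\mathbf Ae$,*
$$\eta_{\rm flux}(\mathbf r)\le C\big(\|e\|_E+\sqrt S\,|\mathbf r|\big),\qquad\|e\|_E\le C\big(\eta_{\rm flux}(\mathbf r)+\sqrt S\,|\mathbf r|\big).$$

*Proof.* The first bound follows from (B.2) and the identity $\mathbf 1_i^T\mathbf r=a(e,\psi_i)+(\mathbf 1_i-\psi_i)^T\mathbf r$.

For the second, put
$$b_i=\langle e\rangle_i-\langle e\rangle_{{\rm parent}(i)},\qquad v=e-\sum_{i\le n_\kappa}b_i\mathbf 1_i .$$
By (B.1), $\kappa_i^-b_i^2\le C\|e\|_E^2$.

Fix a cell $T$, and let $T'$ be the top of its cluster of level $\kappa_T$. As the level decreases, the top moves from $T'$ through successive parents to the ground. The peaks met along the way are exactly those with $T\subset\mathcal C_i$. Their coefficients $b_i$ therefore sum to $\langle e\rangle_{T'}$. Hence, on $T$,
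$$v=e-\langle e\rangle_{T'}-\sum_{i:\ T\text{ borders }\mathcal C_i}b_i\mathbf 1_i .$$
In the last sum, $\kappa_T\le\kappa_i^-$ and $Q_T(\mathbf 1_i)\le S$. Together with (B.1) and Lemma B.1, this gives $v^T\mathbf Dv\le CS\|e\|_E^2$. We conclude that
$$\|e\|_E^2=\sum_ib_i\,\mathbf 1_i^T\mathbf r+v^T\mathbf r\le C\big(\eta_{\rm flux}(\mathbf r)+\sqrt S\,|\mathbf r|\big)\|e\|_E .$$
∎
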